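\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\A{{\mathsf A}}
\def\Err{{\mathcal E}}
\newcommand{\step}[1]{\bigskip\noindent{\bf #1 }}

\title{Sharp limits on distance estimation from sequence lengths under long indels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the TKF91 model, where insertions and deletions (indels) affect one site at a time, two sequence lengths do not determine the evolutionary distance between the sequences, even as the expected length $L$ grows. We ask whether longer indels can change this. They can: under any moment condition on the indel sizes weaker than finite variance, there is a reversible model in which lengths alone give consistent estimates along a sequence of values of $L$. The best possible error is of order $(\log L)^{-1/2}$. However, no model with finite mean indel size permits consistent estimation in the full limit $L\to\infty$. More precisely, when the sizes have a finite moment of order $\alpha\in[1,2]$, the Kullback--Leibler divergence between two distances, averaged over $\log L$, is asymptotically at most $2/\alpha$ times its TKF91 value. This factor is attained for every $\alpha$.
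\end{abstract}

\section{Introduction}

When sequences evolve by insertions and deletions along a phylogeny, their lengths form a Markov process on the tree. For the TKF91 model~\cite{TKF91}, Thatte~\cite{Tha06} showed that the distribution of the leaf lengths determines the tree; see~\cite{XLF24} for an extension that does not assume stationarity. Fan, Legried and Roch~\cite{FLR20} then proved that a single sample is not enough. As the expected length diverges, the laws of a pair of lengths at two different distances stay at total variation distance bounded away from $1$. The same authors obtained a similar result for $k$-mer counts under a substitution model~\cite{FLR22}. Methods with reconstruction guarantees under indels use more of the sequences~\cite{DR13,GZ19}.

The argument in~\cite{FLR20} is a central limit theorem, and it relies on the change in length being a sum of terms with finite variance. Real indels often involve many sites, and their sizes are frequently fitted by power laws~\cite{RHL24}. This raises a question that, to our knowledge, has not been studied: \emph{is the impossibility a property of sequence lengths, or only of small indels?} An integer of size $L$ has about $\log L$ digits, and indels of very different sizes write on different digits. A single length might therefore behave like many independent samples.

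We answer the question for the reversible long indel model~\cite{MLH04}, with an arbitrary size distribution of finite mean. The theorem of~\cite{FLR20} extends to all distributions with finite variance, and no weaker moment condition suffices. Beyond that threshold, distances can be estimated consistently at exceptional values of $L$. But information gained at one value of $L$ is paid for at others. On average over $\log L$, a pair of lengths is worth at most two independent pairs under TKF91, and this constant is exact. As a consequence, no method recovers distances or topologies consistently from lengths as $L\to\infty$.

In general there is no limit law to work with, so our upper bound uses entropy instead. Several of its ingredients have precedents. Entropy increments have been used to compare Markov kernels in~\cite{Shk12,BDKY15}. Lemma~\ref{L:twotimes} combines a time-changed semigroup interpolation, as in~\cite{BGL15}, with the dual form of the parabolic bound on current fluctuations~\cite{PBS16,GHPE16}. Its infinitesimal version for a linear time change is the bound on temporal Fisher information in~\cite{NH25}. The sharp constant requires a quadratic time change, together with an entropy comparison between different values of $L$ (Lemma~\ref{L:freeze}). Our examples are relatives of the lacunary Weierstrass walks of~\cite{HSM81}.

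\bigskip

{\bf Organization.} Section~\ref{sec:defs} describes the model. Section~\ref{sec:results} states the results and explains the main idea. Section~\ref{sec:proof} contains the proofs.

\section{Basic definitions}
\label{sec:defs}

Substitutions do not affect lengths, so we leave them out. An \textbf{indel law} is a sequence of rates $\mu=(\mu_k)_{k\ge1}$, $\mu_k\geq 0$, with $\mu_1>0$ and $M_1<\infty$, where
\[
M_\alpha:=\sum_{k\ge1}k^\alpha\mu_k .
\]

\begin{definition}[Long indel model: length process]
Fix an indel law $\mu$ and $L>1$, and let $\gamma=1-1/L$. In a sequence of $N$ sites, the following events occur independently for each $k\geq1$.
\begin{itemize}
\item \emph{Deletion:} each of the $(N-k+1)_+$ blocks of $k$ consecutive sites is removed at rate $\mu_k$.
\item \emph{Insertion:} each of the $N+1$ gaps, including the two ends, receives $k$ new sites at rate $\gamma^k\mu_k$.
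\end{itemize}
The \textbf{length process} $X=N+1$ is the Markov chain on $\{1,2,\dots\}$ with rates
\begin{equation}\label{eq:rates}
r(x,x+k)=x\gamma^k\mu_k,\qquad r(x+k,x)=x\mu_k\qquad(x,k\ge1).
\end{equation}
\end{definition}

\noindent This is the model of~\cite{MLH04}, with deletions confined to the sequence rather than allowed to overhang its ends. TKF91 is the case where $\mu_k=0$ for $k\ge2$. The condition $M_1<\infty$ says that the deletion rate of a given site stays bounded as the sequence grows. We do not treat $M_1=\infty$.

The total jump rate at $x$ is at most $2M_1x$ and the upward drift is at most $M_1x$, so the chain does not explode. It is irreducible, and reversible with respect to
\[
\pi(x)=(1-\gamma)\gamma^{x-1},
\]
which has mean $L$. Its transition kernel therefore satisfies $p_u(n,x)\le\pi(x)/\pi(n)$. In stationarity, jumps of size $k$ and of size $-k$ each occur at mean rate $L\gamma^k\mu_k$.

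\bigskip

{\bf Setting.} The indel law is fixed and known, and $L\to\infty$. For TKF91 this is the regime of~\cite{FLR20}. A phylogeny $\mathcal T$ is a finite rooted tree with labeled leaves and positive edge lengths. The process starts from $\pi$ at the root, and $P^L_{\mathcal T}$ is the law of its values at the leaves. By reversibility, two leaves at distance $t$ have the law $P^L_t$ of $(X_0,X_t)$ with $X_0\sim\pi$.

We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and Kullback--Leibler divergence, with natural logarithms. For $s,t>0$, let
\[
D_L(s,t):=D(P^L_s\|P^L_t),\qquad
K(s,t):=D\big(\mathcal N(0,s)\,\|\,\mathcal N(0,t)\big)=\frac12\Big(\frac st-1-\log\frac st\Big).
\]
The \textbf{logarithmic average} of a function $f_L$ of $L$ is
\[
\A_\Lambda[f_L]:=\frac1{\log\Lambda}\int_1^\Lambda f_L\,\frac{dL}{L}.
\]
Constants $C$ may change from line to line and never depend on $L$ or $\Lambda$.

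\section{Main results}
\label{sec:results}

Our first theorem determines how much information about distance a pair of lengths can carry.

\begin{theorem}[Information in a pair of lengths]\label{T:main}
Let $\alpha\in[1,2]$.
\begin{enumerate}
\item[(i)] If $M_\alpha<\infty$, then for all $s,t>0$,
\begin{equation}\label{eq:main}
\limsup_{\Lambda\to\infty}\A_\Lambda[D_L(s,t)]\le\frac2\alpha\,K(s,t).
\end{equation}
\item[(ii)] There is an indel law with $M_\alpha<\infty$ for which $\A_\Lambda[D_L(s,t)]\to\frac2\alpha K(s,t)$ for all $s,t>0$.
\item[(iii)] If $M_2<\infty$, and in particular under TKF91, then as $L\to\infty$,
\[
D_L(s,t)\to K(s,t),\qquad \|P^L_s-P^L_t\|_{TV}\to\|\mathcal N(0,s)-\mathcal N(0,t)\|_{TV}.
\]
\end{enumerate}
\end{theorem}

Part (iii) identifies the limit that~\cite[Theorem 1]{FLR20} bounds away from $1$. The case $\alpha=1$ of (i) covers every indel law and leads to the following.

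\begin{corollary}[Impossibility for every indel law]\label{C:trees}
For every indel law and any phylogenies $\mathcal T,\mathcal T'$ with the same leaves,
\[
\liminf_{L\to\infty}\|P^L_{\mathcal T}-P^L_{\mathcal T'}\|_{TV}<1 .
\]
Moreover, if this distance tends to $1$ as $L\to\infty$ within a measurable set $\mathcal S$, then $\A_\Lambda[\mathbf 1_{L\in\mathcal S}]\to0$. If $M_2<\infty$, then $\liminf$ can be replaced by $\limsup$.
\end{corollary}

The last assertion fails under any weaker moment condition.

\begin{theorem}[Consistent estimation at exceptional scales]\label{T:exceptional}\leavevmode
\begin{enumerate}
\item[(i)] Let $g\geq0$ satisfy $g(k)=o(k^2)$. There are an indel law with $\sum_kg(k)\mu_k<\infty$, a sequence $L_j\to\infty$ and estimators $\hat t_j=\hat t_j(X_0,X_t)$ such that $\hat t_j\to t$ in probability under $P_t^{L_j}$, for every $t>0$.
\item[(ii)] If $g(k)=k^\alpha$ with $\alpha\in[1,2)$, they can be chosen so that $\hat t_j-t=O_\P\big((\log L_j)^{-1/2}\big)$, uniformly for $t$ in compact subsets of $(0,\infty)$.
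\item[(iii)] For every indel law and all $L>1$ and $s,t>0$,
\[
D_L(s,t)\le\frac{(s-t)^2}{4st}\,(1+\log L).
\]
\end{enumerate}
\end{theorem}

By (iii) and Pinsker's inequality, two distances that differ by a small multiple of $(\log L)^{-1/2}$ cannot be reliably distinguished. So no indel law and no choice of $L_j$ improves the rate in (ii). Applying (i) to every pair of leaves recovers the tree metric along $L_j$, and hence the unrooted phylogeny~\cite{Ste16}.

\bigskip

{\bf Proof idea.} Here is a heuristic for the factor $2/\alpha$. The length changes little in relative terms, so $X_t-X_0$ resembles a symmetric random walk $Y$ observed at time $w=tX_0$, which is of order $L$. If the step sizes are well separated, the contributions of different sizes can be read off from $Y_w$, and the walk looks $d$-dimensional for some $d$ depending on $w$. For a $d$-dimensional Gaussian, the divergence between the two times is $dK(s,t)$, and the entropy grows by $d/2$ per unit of $\log w$. But $|Y_w|$ is at most of order $w^{1/\alpha}$, so its entropy is at most about $\alpha^{-1}\log w$. Hence $d$ can be large at some scales, while its average over $\log w$ is at most $2/\alpha$.

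The proof makes this accounting rigorous without any Gaussian approximation.
\begin{enumerate}
\item We bound $D_L(s,t)$ by the rate of growth of $H(X_u|X_0)$, in a form that is exact for Gaussians.
\item We compare $H(X_u|X_0)$ with the entropy of the walk. The laws of the two paths need not be close. We therefore first replace $X$ by a chain with the same one-time marginals and a path law closer to that of the walk.
\item We average over $\log L$, which makes the entropy increments telescope.
\item We obtain matching lower bounds from a martingale central limit theorem.
\item We construct the exceptional scales and an explicit estimator.
\end{enumerate}

\section{Proof}
\label{sec:proof}

We use two standard consequences of the maximum entropy property of the geometric law: $H(\pi)\le1+\log L$, and
\begin{equation}\label{eq:maxent}
H(U)\le2+\log(1+\E|U|)\qquad\text{for integer-valued }U.
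\end{equation}

\step{Step 1. Bounding the divergence by entropy production.}
Let $H_L(u):=H(X_u|X_0)$. Given a starting point $n$, a time $u>0$ and a pair $x\neq y$ with $\mu_{|y-x|}>0$, the two fluxes between $x$ and $y$ are
\begin{equation}\label{eq:flux}
a=p_u(n,x)\,r(x,y),\qquad b=p_u(n,y)\,r(y,x).
\end{equation}
Both are positive. Let $\sigma(n,u):=\sum_{x<y}(a-b)\log(a/b)$, the sum being over such pairs.

\begin{lemma}\label{L:production}
The function $H_L$ is nondecreasing, concave and at most $1+\log L$, and
\[
H_L(t)=\int_0^t\sum_n\pi(n)\,\sigma(n,u)\,du .
\]
\end{lemma}

\begin{proof}
Let $f_u=p_u(n,\cdot)/\pi$. This is bounded by $1/\pi(n)$, and $a/b=f_u(x)/f_u(y)$. For $\delta>0$, the forward equation gives
\[
\frac d{du}\sum_x\pi(x)(f_u(x)+\delta)\log(f_u(x)+\delta)=-\sum_{x<y}(a-b)\log\frac{f_u(x)+\delta}{f_u(y)+\delta}.
\]
All series are dominated, because $\sum_{x,y}\pi(x)r(x,y)<\infty$. The summands on the right are nonnegative and increase as $\delta\downarrow0$. Integrating and letting $\delta\downarrow0$ yields
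\[
-\log\pi(n)-D(p_t(n,\cdot)\|\pi)=\int_0^t\sigma(n,u)\,du.
\]
The average of the left side over $n\sim\pi$ is $H(\pi)-I(X_0;X_t)=H_L(t)$.

By stationarity and the Markov property, $H_L(u+v)-H_L(u)=I(X_v;X_{u+v}|X_0)$. This is nonincreasing in $u$ by data processing, so $H_L$ is concave. Finally, $H_L\le H(\pi)$.
\end{proof}

We write $H_L'$ for the right derivative. It is nonincreasing and equals $\sum_n\pi(n)\sigma(n,\cdot)$ almost everywhere.

\begin{lemma}[Comparing two times]\label{L:twotimes}
Let $\phi$ be a polynomial with $\phi(0)=0$, $\phi(t)=s$ and $\phi>0$ on $(0,t]$. Then
\[
D_L(s,t)\le\frac14\int_0^t(\phi'(u)-1)^2\,H_L'(\phi(u))\,du .
\]
\end{lemma}

\begin{proof}
We first show that, for $a,b>0$ and real $\lambda,\theta$,
\begin{equation}\label{eq:edge}
\lambda(a-b)\theta-a(e^\theta-1)-b(e^{-\theta}-1)\le\frac{(\lambda-1)^2}4(a-b)\log\frac ab .
\end{equation}
This is clear if $a=b$. Otherwise let $\xi=\frac12\log(a/b)$. The function $z\mapsto\cosh\sqrt z$ is convex, so it lies above its tangent at $\xi^2$. Hence
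\[
a(e^\theta-1)+b(e^{-\theta}-1)=2\sqrt{ab}\,\big(\cosh(\xi+\theta)-\cosh\xi\big)\ge(a-b)\Big(\theta+\frac{\theta^2}{2\xi}\Big).
\]
The left side of~\eqref{eq:edge} is thus at most $(a-b)\big((\lambda-1)\theta-\theta^2/(2\xi)\big)$. Maximizing over $\theta$ gives~\eqref{eq:edge}.

Now fix $n$ and a bounded function $\psi$, and define
\[
\psi_u(x)=\log\sum_yp_{t-u}(x,y)e^{\psi(y)},\qquad F(u)=\sum_xp_{\phi(u)}(n,x)\,\psi_u(x).
\]
The $\psi_u$ are uniformly bounded, so we may differentiate termwise as in Lemma~\ref{L:production}. The forward and backward equations give
\[
F'(u)=\sum_{x<y}\Big[\phi'(u)(a-b)\theta-a(e^\theta-1)-b(e^{-\theta}-1)\Big],
\]
where $\theta=\psi_u(y)-\psi_u(x)$ and $a,b$ are the fluxes~\eqref{eq:flux} at time $\phi(u)$. By~\eqref{eq:edge},
\[
\sum_xp_s(n,x)\psi(x)-\log\sum_xp_t(n,x)e^{\psi(x)}=F(t)-F(0)\le\frac14\int_0^t(\phi'(u)-1)^2\sigma(n,\phi(u))\,du .
\]
The supremum of the left side over $\psi$ is $D(p_s(n,\cdot)\|p_t(n,\cdot))$, by the Donsker--Varadhan formula. Average over $n\sim\pi$ to conclude.
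\end{proof}

With $\phi(u)=su/t$, the bound equals $(s-t)^2H_L(s)/(4st)$. This proves Theorem~\ref{T:exceptional}(iii).

\step{Step 2a. The entropy of a perturbed random walk.}
Let $(Y_w)_{w\geq0}$ be the random walk on $\mathbb Z$ that starts at $0$ and makes jumps $k$ and $-k$ at rate $\mu_k$ each. Let $h(w):=H(Y_w)$. Conditionally on the absolute sizes $k_i$ of the jumps, their signs are independent and uniform. So, for $\alpha\in[1,2]$,
\[
\E|Y_w|^\alpha\le\E\Big(\sum_i k_i^2\Big)^{\alpha/2}\le\E\sum_i k_i^\alpha=2wM_\alpha.
\]
When $M_\alpha<\infty$, \eqref{eq:maxent} then gives
\begin{equation}\label{eq:budget}
h(w)\le C+\alpha^{-1}\log(1+w).
\end{equation}
Since $h(u+v)-h(u)=I(Y_v;Y_{u+v})$, the function $h$ is nondecreasing and concave.

We need two standard facts about a point process on $[0,T]$ with countably many marks $j$; see~\cite{Bre81}. Suppose that mark $j$ has predictable intensity $\nu_j\kappa_u(j)$ in some filtration, with $\sum_j\nu_j<\infty$ and $\kappa$ bounded. If $\kappa$ is deterministic, the process is Poisson. In general, by Girsanov's formula, the divergence of its law from the Poisson law with rates $\nu_j$ is at most
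\begin{equation}\label{eq:girsanov}
\E\int_0^T\sum_j\nu_j(\kappa\log\kappa-\kappa+1)\,du\le\E\int_0^T\sum_j\nu_j(\kappa-1)^2\,du .
\end{equation}

\begin{lemma}\label{L:perturbed}
Let $n\geq1$ and $\eta\in(0,1)$. Let $Z$ be a pure jump process on $[0,T]$ with $Z_0=0$, whose jumps of size $j\in\mathbb Z\setminus\{0\}$ have intensity $n\mu_{|j|}\kappa_u(j)$, where $|\kappa-1|\le\eta$. Set $J=\E\int_0^T\sum_jn\mu_{|j|}(\kappa_u(j)-1)^2du$. Then for $u\le T$,
\[
h((1-\eta)nu)-2J/\eta\le H(Z_u)\le h((1+\eta)nu)+2J/\eta .
\]
\end{lemma}

\begin{proof}
By thinning an independent Poisson process, construct $Z'$ with jump intensities $n\mu_{|j|}(1+\eta-\kappa)$. Then $Z+Z'$ has deterministic intensities, so $Z_u+Z'_u$ has the law of $Y_{(1+\eta)nu}$. Apply~\eqref{eq:girsanov} to the pair $(Z,Z')$, with reference rates $n\mu_{|j|}$ and $\eta n\mu_{|j|}$. Its law has divergence at most $J+J/\eta$ from a product measure, so $I(Z_u;Z_u')\le2J/\eta$. Therefore
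\[
H(Z_u)=H(Z_u+Z_u'|Z_u')+I(Z_u;Z_u')\le h((1+\eta)nu)+2J/\eta .
\]

For the lower bound, write $Z=Z^-+Z''$, assigning each jump to $Z^-$ with probability $(1-\eta)/\kappa$. Then $Z^-_u$ has the law of $Y_{(1-\eta)nu}$, and $Z''$ has intensities $n\mu_{|j|}(\eta+\kappa-1)$. As before, $I(Z^-_u;Z''_u)\le J/\eta$. Hence
\[
H(Z_u)\ge H(Z_u|Z_u'')=H(Z^-_u|Z''_u)\ge h((1-\eta)nu)-J/\eta.\qedhere
\]
\end{proof}

\step{Step 2b. Freezing the rates of the length process.}
Fix $T>0$ and define
\begin{gather*}
G_L:=\int_0^T\sqrt u\,H_L'(u)\,du,\qquad R(x):=\frac1x\sum_k(k\wedge x)^2\mu_k,\\
\Err_L:=\big(R(L)+\E R(X_0)\big)(1+\log L)+\frac1L .
\end{gather*}

\begin{lemma}[Entropy comparison]\label{L:freeze}
For all $\eta\in(0,1/2]$ and $\varepsilon>0$ there is $C$ such that, for all $L>1$ and $u\in(0,T]$,
\[
\E h((1-\eta)uX_0)-\varepsilon G_L-C\Err_L\le H_L(u)\le\E h((1+\eta)uX_0)+\varepsilon G_L+C\Err_L .
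\]
\end{lemma}

\begin{proof}
We condition on $X_0=n$ until the last part of the proof.

\medskip
\emph{A chain with the same marginals.} Let $r^0(x,y)=n\,r(x,y)/(x\wedge y)$, so that $r^0(x,x+k)=n\gamma^k\mu_k$ and $r^0(x+k,x)=n\mu_k$. With $a,b$ as in~\eqref{eq:flux}, put
\[
v=v_u(x,y)=(1-b/a)_+,\qquad r'_u(x,y)=(1-v)\,r^0(x,y)+v\,r(x,y).
\]
Let $X'$ be the time-inhomogeneous chain with rates $r'_u$ started at $n$. It does not explode, since $r'_u\le nr$. We have
\[
p_u(n,x)\,r'_u(x,y)=a+\Big(\frac n{x\wedge y}-1\Big)(a\wedge b),
\]
and the last term is symmetric in $x$ and $y$. The net fluxes are therefore unchanged, and $p_u(n,\cdot)$ solves the forward equation of $X'$. The law of $X'_u$ is the minimal nonnegative solution of that equation, and both have mass one. So $X'_u$ has law $p_u(n,\cdot)$. Also, $av^2\le(a-b)\log(a/b)$ when $a>b$, and $v=0$ otherwise. Summing over ordered pairs,
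\begin{equation}\label{eq:kinetic}
\sum_{x,y}p_u(n,x)\,r(x,y)\,v_u(x,y)^2\le\sigma(n,u).
\end{equation}

\medskip
\emph{A perturbed walk.} Let $\omega(u)=\omega_0u^{1/4}e^{12M_1u}$, with $\omega_0>0$ so small that $3\omega(u)\le\eta$ and $24\omega(u)^2\le\eta\varepsilon\sqrt u$ on $[0,T]$. Then
\[
\int_0^u\omega\le\frac{\omega(u)}{12M_1},\qquad \Omega:=\int_0^T\omega^{-2}<\infty.
\]
Call a jump $j$ at time $u$ \emph{small} if $|j|\le\omega(u)(n\wedge L)$, and \emph{large} otherwise. Let $\tau$ be the first time $u$ at which $X'$ makes a large jump or $|X'_u-n|>\omega(u)n$.

Take an independent Poisson process of jumps with rates $n\mu_{|j|}$. Let $Z$ make the small jumps of $X'$ during $(0,\tau]$, together with those Poisson jumps that are large or occur after $\tau$. In the notation of Lemma~\ref{L:perturbed}, $\kappa_u(j)=1$ unless $u\le\tau$ and $j$ is small. In that case put $x=X'_{u-}$, $y=x+j$ and $k=|j|$. Then $|x\wedge y-n|\le2\omega(u)n\le n/3$, and
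\[
n\mu_k(\kappa_u(j)-1)=(r^0-n\mu_k)+v\,(r-r^0),
\]
where
\[
0\le n\mu_k-r^0\le n\mu_k\,k/L,\qquad |r-r^0|\le2\omega(u)\,r^0,\qquad r^0\le\tfrac32r.
\]
It follows that $|\kappa_u(j)-1|\le3\omega(u)\le\eta$, and that
\[
n\mu_k(\kappa_u(j)-1)^2\le2n\mu_k\,k^2/L^2+12\,\omega(u)^2\,v^2\,r(x,y).
\]
Small jumps have $k\le L$, and $X'_u$ has law $p_u(n,\cdot)$. So~\eqref{eq:kinetic} gives
\begin{equation}\label{eq:cost}
J\le4T\,\frac nL\,R(L)+12\int_0^T\omega(u)^2\sigma(n,u)\,du .
\end{equation}

\medskip
\emph{The two processes usually agree.} We have $X'=n+Z$ on $[0,T]$ unless $\tau\le T$ or the Poisson process has a large jump in $[0,T]$. Up to time $\tau$, jumps of $X'$ of size $\pm k$ have rate at most $2n\mu_k$ each. So the probability of a large jump, either of $X'$ by time $\tau\wedge T$ or of the Poisson process by time $T$, is at most
\[
6n\int_0^T\sum_{k>\omega(u)(n\wedge L)}\mu_k\,du\le6\Omega\,n\sum_k\mu_k\min\Big(1,\frac{k^2}{(n\wedge L)^2}\Big)\le6\Omega\Big(R(n)+\frac nLR(L)\Big).
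\]
It remains to consider $\tau\le T$ with a small jump at $\tau$. Split the sum of the small jumps of $X'$ in $(0,u\wedge\tau]$ into its compensator and a martingale $W_u$. The rates $n\mu_{|j|}$ are symmetric and $|\kappa-1|\le3\omega$, so the compensator has absolute value at most $6M_1n\int_0^u\omega\le\omega(u)n/2$. Hence $|W_\tau|>\omega(\tau)n/2$ on the event in question.

Let $\widetilde W_u=\int_0^u\omega^{-1}dW$. As $\omega$ is increasing, integration by parts gives $|W_u|\le2\omega(u)\sup_{[0,T]}|\widetilde W|$. Moreover
\[
\E\widetilde W_T^2\le4\Omega\,n\sum_{k\le n}k^2\mu_k\le4\Omega\,n^2R(n).
\]
By Doob's inequality, the event has probability at most $\P(\sup_{[0,T]}|\widetilde W|>n/4)\le64\Omega R(n)$.

\medskip
\emph{Averaging over $n$.} Now let $X_0\sim\pi$, and put $U=X'_u$ and $V=X_0+Z_u$. We have shown that
\[
\delta:=\P(U\ne V)\le C\big(R(L)+\E R(X_0)\big).
\]
Also $\E|U|+\E|V|\le CL$. Conditioning on whether $U=V$ and using~\eqref{eq:maxent}, both $H(U|V)$ and $H(V|U)$ are at most
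\[
\delta\log(e/\delta)+\delta\big(2+\log(1+CL/\delta)\big)\le C\Err_L ,
\]
where we used $\delta\log(1/\delta)\le\delta\log L+1/L$. Since $H(U|X_0)=H_L(u)$, this gives $|H_L(u)-H(Z_u|X_0)|\le C\Err_L$. Finally, by~\eqref{eq:cost} and the choice of $\omega_0$, the average of $2J/\eta$ over $n$ is at most $CR(L)+\varepsilon G_L$. Lemma~\ref{L:perturbed} completes the proof.
\end{proof}

\step{Step 3. Averaging over scales.}
Assume that $M_\alpha<\infty$. For $0<u_1<u_2\le2T$, let
\[
\Delta_L(u_1,u_2):=\E[h(u_2X_0)-h(u_1X_0)].
\]

\begin{lemma}\label{L:average}
We have $\A_\Lambda[\Err_L]\to0$. Moreover, for $\Lambda\ge e$ and $0<u_1<u_2\le2T$,
\[
\A_\Lambda[\Delta_L(u_1,u_2)]\le\Big(\frac1\alpha+\frac C{\log\Lambda}\Big)\log\frac{u_2}{u_1}+\frac C{\log\Lambda},
\]
where $C$ depends only on $\mu$, $\alpha$ and $T$.
\end{lemma}

\begin{proof}
The substitution $z=1/L$ shows that
\begin{equation}\label{eq:logsum}
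\int_1^\Lambda\pi(n)\,\frac{dL}L=\int_{1/\Lambda}^1(1-z)^{n-1}dz=\frac{(1-1/\Lambda)^n}n .
\end{equation}
Both $\int_0^\infty R(x)\,dx/x$ and $\sum_nR(n)/n$ are at most $2M_1$. Hence $R(L)+\E R(X_0)$ is integrable on $(1,\infty)$ against $dL/L$. The ratio $\mathbf 1_{L\le\Lambda}(1+\log L)/\log\Lambda$ is bounded for $\Lambda\geq e$ and tends to $0$ for each $L$. The first claim follows by dominated convergence.

For the second, \eqref{eq:logsum} gives
\begin{align*}
\int_1^\Lambda\Delta_L(u_1,u_2)\frac{dL}L
&=\int_0^\infty h'(w)\sum_{w/u_2\le n<w/u_1}\frac{(1-1/\Lambda)^n}n\,dw\\
&\le\int_0^\infty h'(w)\,e^{-w/(2T\Lambda)}\Big(\log\frac{u_2}{u_1}+\min\Big(1,\frac{2T}w\Big)\Big)dw .
\end{align*}
By Fubini's theorem and~\eqref{eq:budget},
\begin{align*}
\int_0^\infty h'(w)e^{-w/(2T\Lambda)}dw&\le\int_0^\infty e^{-z}h(2T\Lambda z)\,dz\le\alpha^{-1}\log\Lambda+C,\\
\int_0^\infty h'(w)\min(1,2T/w)\,dw&\le2T\int_{2T}^\infty h(z)z^{-2}dz\le C.\qedhere
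\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(i)]
Take $T=\max(s,t)$. For $0<u_1<u_2\le T$, Lemma~\ref{L:freeze} gives
\begin{equation}\label{eq:increment}
H_L(u_2)-H_L(u_1)\le\Delta_L\big((1-\eta)u_1,(1+\eta)u_2\big)+2\varepsilon G_L+C\Err_L ,
\end{equation}
with $C$ independent of $u_1,u_2$. We first bound $G_L$. It is finite and satisfies
\[
G_L=\int_0^T\frac{H_L(T)-H_L(u)}{2\sqrt u}\,du.
\]
Insert~\eqref{eq:increment} with $\eta=1/2$ and $\varepsilon=1/(4\sqrt T)$, and move the resulting term $G_L/2$ to the left:
\begin{equation}\label{eq:G}
G_L\le\int_0^T\frac{\Delta_L(u/2,2T)}{\sqrt u}\,du+C\Err_L .
\end{equation}
By Lemma~\ref{L:average}, $\sup_{\Lambda\ge e}\A_\Lambda[G_L]<\infty$.

Now average~\eqref{eq:increment}, let $\Lambda\to\infty$, and then let $\varepsilon,\eta\to0$. We obtain
\begin{equation}\label{eq:slope}
\limsup_{\Lambda\to\infty}\A_\Lambda[H_L(u_2)-H_L(u_1)]\le\frac1\alpha\log\frac{u_2}{u_1}.
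\end{equation}
By concavity, $H_L'(w)\le(H_L(w)-H_L(u))/(w-u)$ for $u<w$. Applying~\eqref{eq:slope} and letting $u\uparrow w$ shows that
\[
\limsup_{\Lambda\to\infty}\A_\Lambda[H_L'(w)]\le\frac1{\alpha w}\qquad(0<w\le T).
\]
Since $H_L'$ is nonincreasing, we also have $H_L'(w)\le\frac32w^{-3/2}G_L$.

Let $c=s/t$, and apply Lemma~\ref{L:twotimes} with
\[
\phi(u)=u+(c-1)u^2/t .
\]
On $[0,t]$ we have $(c\wedge1)u\le\phi(u)\le T$. So $(\phi'(u)-1)^2\A_\Lambda[H_L'(\phi(u))]\le C\sqrt u$, uniformly in $\Lambda\geq e$. The reverse Fatou lemma gives
\begin{align*}
\limsup_{\Lambda\to\infty}\A_\Lambda[D_L(s,t)]&\le\frac1{4\alpha}\int_0^t\frac{(\phi'(u)-1)^2}{\phi(u)}\,du\\
&=\frac{(c-1)^2}\alpha\int_0^1\frac{z\,dz}{1+(c-1)z}=\frac{c-1-\log c}\alpha .\qedhere
\end{align*}
\end{proof}

When $M_2<\infty$, no averaging is needed. Indeed, $R(x)\le M_2/x$ and $\E[1/X_0]=(\log L)/(L-1)$, so $\Err_L$ is bounded and tends to $0$. For sums $S_n$ of i.i.d.\ integer variables with finite variance and maximal span $1$, the difference $H(S_n)-\frac12\log n$ has a finite limit~\cite[Theorem 1.1]{GK21}. Since $h$ is monotone, it follows that $h(w)-\frac12\log(1+w)$ is bounded and converges as $w\to\infty$. Therefore $\Delta_L(u_1,u_2)$ is at most $\frac12\log(u_2/u_1)+C$ and tends to $\frac12\log(u_2/u_1)$. These facts replace Lemma~\ref{L:average} in the proof above, with $f_\Lambda$ in place of $\A_\Lambda[f_L]$. We conclude that
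\begin{equation}\label{eq:finitevar}
\limsup_{L\to\infty}D_L(s,t)\le K(s,t),\qquad\limsup_{L\to\infty}\big[H_L(u_2)-H_L(u_1)\big]\le\tfrac12\log\frac{u_2}{u_1}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{C:trees}]
Identify the roots of $\mathcal T$ and $\mathcal T'$, and run the stationary process on the resulting tree. Let $v_i,v_i'$ be the parents of leaf $i$ in the two trees, let $s_i,t_i$ be the lengths of its pendant edges, and let $d_i\geq0$ be the distance from $v_i$ to $v_i'$. Given the states at all internal vertices, the leaves are independent. By joint convexity of the divergence,
\[
D(P^L_{\mathcal T}\|P^L_{\mathcal T'})\le\sum_i\E\,D\big(p_{s_i}(X_{v_i},\cdot)\,\|\,p_{t_i}(X_{v_i'},\cdot)\big).
\]
The states at $v_i'$, at $v_i$ and at leaf $i$ of $\mathcal T$ have the law of $(X_0,X_{d_i},X_{d_i+s_i})$. So the $i$th term equals
\[
-H_L(s_i)-\E\log p_{t_i}(X_0,X_{d_i+s_i})=D_L(d_i+s_i,t_i)+H_L(d_i+s_i)-H_L(s_i).
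\]
By~\eqref{eq:main} and~\eqref{eq:slope} with $\alpha=1$, the logarithmic averages of $D(P^L_{\mathcal T}\|P^L_{\mathcal T'})$ stay bounded. This divergence can therefore tend to infinity only within sets $\mathcal S$ with $\A_\Lambda[\mathbf 1_{L\in\mathcal S}]\to0$. If $M_2<\infty$, its $\limsup$ is finite by~\eqref{eq:finitevar}. All the claims now follow from the inequality $1-\|P-Q\|_{TV}\ge\frac12e^{-D(P\|Q)}$; see~\cite[Lemma 2.6]{Tsy09}.
\end{proof}

\step{Step 4. Matching lower bounds.}
For a set $B$ of positive integers, let $S_B(t)$ be the sum of the jumps of $X$ in $[0,t]$ whose absolute sizes lie in $B$. Put $V_B=L\sum_{k\in B}k^2\mu_k$.

\begin{lemma}\label{L:clt}\leavevmode
\begin{enumerate}
\item[(a)] For every $B$, we have $\E S_B(t)^2\le2tL\sum_{k\in B}k^2\gamma^k\mu_k$.
\item[(b)] Let $L\to\infty$ along a sequence. Let $B_1,\dots,B_d$ be disjoint finite nonempty sets, depending on $L$, with $(\max B_i)^2=o(V_{B_i})$ and $d$ fixed. Then
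\[
\Big(S_{B_i}(t)\big/\sqrt{2V_{B_i}X_0/L}\Big)_{i\le d}\Rightarrow\mathcal N(0,tI_d).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S_B(t)=W_t+\int_0^t\beta(X_u)\,du$, where $W$ is a martingale and
\[
\beta(x)=\sum_{k\in B}k\mu_k\big(x\gamma^k-(x-k)_+\big).
\]
Then $\E W_t^2$ is the bound claimed in (a). We use the forward--backward decomposition of~\cite{LZ88}. Reversing time on $[0,t]$ preserves the law of the path, changes the sign of $S_B(t)$ and fixes the integral. So $2S_B(t)$ is the difference of two variables with the law of $W_t$, which proves (a).

Taking $B$ to be all positive integers gives $\E(X_u-X_0)^2=o(L^2)$, uniformly for $u\le t$. This follows by dominated convergence, since $k\gamma^k/L\le1$ and $M_1<\infty$.

For (b), let $B=B_i$ and $k_*=\max B$. From $V_B\le Lk_*M_1$ and $k_*^2=o(V_B)$ we get $k_*=o(L)$ and $V_B=o(L^2)$. Since $|\beta(x)|\le(1+x/L)V_B/L$, the drift has expected absolute value at most $2tV_B/L=o(\sqrt{V_B})$. The predictable quadratic variation is
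\[
\langle W\rangle_u=\int_0^u\sum_{k\in B}k^2\mu_k\big(X_z\gamma^k+(X_z-k)_+\big)\,dz=2uV_BX_0/L+o_\P(V_B).
\]
The martingales for different $i$ have no common jumps, so their covariations vanish. Also $X_0/L$ converges in law to a standard exponential variable, so we may condition on $X_0\geq\delta L$ and let $\delta\to0$ afterwards. The normalized martingales then have uniformly vanishing jumps, and their predictable covariation matrix converges in probability to $uI_d$. By the martingale central limit theorem~\cite[Theorem 7.1.4]{EK86}, they converge to a standard Brownian motion.
\end{proof}

We combine this with the following observation. Suppose that a statistic of the two lengths, not depending on $t$, converges in law under $P^L_t$ to $\mathcal N(0,tI_d)$ for every $t$. By data processing and lower semicontinuity of the divergence,
\begin{equation}\label{eq:lsc}
\liminf D_L(s,t)\ge d\,K(s,t).
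\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:main}(iii)]
Let $B$ be the set of sizes up to $L^{1/4}$. Then $V_B\sim M_2L$, and $\E S_{B^c}(t)^2=o(L)$ by Lemma~\ref{L:clt}(a). So $\Phi=(X_t-X_0)/\sqrt{2M_2X_0}$ converges in law to $\mathcal N(0,t)$. Together with~\eqref{eq:finitevar} and~\eqref{eq:lsc}, this gives $D_L(s,t)\to K(s,t)$. It also gives the lower bound on the total variation distance.

For the upper bound, partition $\mathbb R$ into finitely many intervals on which the two Gaussian laws have divergence at least $K(s,t)-\delta$. Let $Q$ give each event $\{\Phi\in\text{interval}\}$ its probability under $P_s^L$, and agree with $P_t^L$ conditionally on each such event. By the chain rule, $\limsup D(P_s^L\|Q)\le\delta$. Also $\limsup\|Q-P^L_t\|_{TV}\le\|\mathcal N(0,s)-\mathcal N(0,t)\|_{TV}$. Apply Pinsker's inequality and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(ii)]
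For $\alpha=2$, use (iii). For $\alpha<2$, let
\[
k_j=2^{j^2},\qquad\mu_{k_j}=k_j^{-\alpha}(j+1)^{-2}\qquad(j\ge0),
\]
and let all other rates be zero. Then $M_\alpha<\infty$. For $L\in[k_j^\alpha,k_{j+1}^\alpha)$, write $L=k_j^\alpha2^{(2j+1)\alpha\theta}$ with $\theta\in[0,1)$. Fix $\delta>0$ and let $L\to\infty$ along any sequence with $\theta\in[\delta,1-\delta]$. Then
\[
L\mu_{k_{j-1}}\geq L\mu_{k_j}\to\infty,\qquad L\sum_{i>j}\mu_{k_i}\le2\cdot2^{-(2j+1)\alpha(1-\theta)}\to0 .
\]
So with probability tending to $1$ there is no jump of size greater than $k_j$. Lemma~\ref{L:clt}(b) applies to the single set $\{k_0,\dots,k_j\}$, and~\eqref{eq:lsc} holds with $d=1$.

Suppose further that $\theta\le2/\alpha-1-\delta$. Let $B_1=\{k_j\}$ and $B_2=\{k_0,\dots,k_{j-1}\}$. Both sets satisfy the hypothesis of Lemma~\ref{L:clt}(b), and
\[
\frac{V_{B_2}}{k_j^2}\le\frac{2Lk_{j-1}^{2-\alpha}}{k_j^2}=2\cdot2^{(2j+1)\alpha\theta-(2j-1)(2-\alpha)}\to0 .
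\]
Thus $|S_{B_2}(t)|<k_j/2$ with probability tending to $1$, while $S_{B_1}(t)$ is a multiple of $k_j$. Rounding $X_t-X_0$ to the nearest multiple of $k_j$ recovers both sums. Hence~\eqref{eq:lsc} holds with $d=2$.

Under $dL/L$, the parameter $\theta$ is uniform on each interval $[k_j^\alpha,k_{j+1}^\alpha)$. The mass of this interval is negligible compared with the total mass of the preceding ones. Therefore
\[
\liminf_{\Lambda\to\infty}\A_\Lambda[D_L(s,t)]\ge\big[(1-2\delta)+(2/\alpha-1-2\delta)\big]K(s,t).
\]
Let $\delta\to0$ and combine with (i).
\end{proof}

\step{Step 5. Constructing the exceptional scales.}
It remains to prove Theorem~\ref{T:exceptional}(i) and (ii). Set $\mu_1=1$ and $L_0=1$, and add blocks of sizes one at a time. At stage $j\geq1$, let $v_j$ be the sum of $k^2\mu_k$ over the sizes already used. For a large integer $L_j$, put
\[
b_j=\big\lceil\sqrt{v_jL_j}\,\big\rceil,\qquad B_j=\{b_j2^i:0\le i<d_j\},\qquad\mu_k=1/L_j\quad(k\in B_j).
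\]
For (i), take $d_j=j$. For (ii), take $d_j=\lfloor\rho\log_2L_j\rfloor$, where $\rho>0$ satisfies $\alpha(1/2+\rho)<1$. In either case, we can choose $L_j$ so large that $b_j$ exceeds $L_{j-1}^2$ and all sizes already used, that $d_j\geq j$, and that
\[
\sum_{k\in B_j}(k+g(k))\mu_k\le2^{-j},\qquad\frac{d_j2^{d_j}b_j}{L_j}\le\frac1j .
\]
Indeed, $b_j$ is of order $\sqrt{L_j}$ as $L_j\to\infty$ with $j$ fixed. The first sum is thus $o(1)$ in case (i), and $O(L_j^{\alpha(1/2+\rho)-1})$ in case (ii). All remaining rates are zero. This defines an indel law with $\sum_k g(k)\mu_k<\infty$.

Now take $L=L_j$ and drop the index from $b_j,d_j,B_j$. The estimates below are uniform for $t$ in a compact subset of $(0,\infty)$. All later blocks have sizes greater than $L^2$, so Lemma~\ref{L:clt}(a) gives, for $u\le t$,
\[
\E S_{B^c}(u)^2\le2u\Big(Lv_j+LM_1\sup_{k\ge L^2}k\gamma^k\Big)\le Cb^2,\qquad\E S_B(u)^2\le Cb^24^d.
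\]
In particular, $\E|X_u-X_0|\le Cb2^d$. Given $X_0$, couple the jumps of sizes $\pm k$, $k\in B$, with $2d$ independent Poisson processes of rate $X_0/L$. By~\eqref{eq:rates}, the expected number of unmatched jumps is at most
\[
\frac dL\int_0^t\E\Big[2|X_u-X_0|+b2^d\Big(1+\frac{X_u}L\Big)\Big]du\le\frac{Cd2^db}L\to0 .
\]
So, with probability tending to $1$,
\[
X_t-X_0=U+S_{B^c}(t),\qquad U=\sum_{i<d}b2^i(N_i^+-N_i^-),
\]
where, given $X_0$, the $N_i^\pm$ are independent Poisson variables with mean $\lambda=tX_0/L$.

The estimator is built from the function
\[
\Psi(z)=\frac1d\sum_{\ell=1}^d\cos\frac{2\pi z}{b2^\ell}.
\]
It is $2\pi/(bd)$-Lipschitz, so $\Psi(X_t-X_0)=\Psi(U)+O_\P(1/d)$. Let $c_\ell=\sum_{m=1}^\ell(1-\cos(2\pi2^{-m}))$. These sums converge to a limit $c_\infty>0$, with error $O(4^{-\ell})$. The characteristic function of $U$ gives
\[
\E[\Psi(U)\,|\,X_0]=\frac1d\sum_{\ell=1}^de^{-2\lambda c_\ell}=e^{-2\lambda c_\infty}+O(\lambda/d).
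\]
Adding $\pm b2^i$ to $z$ affects only the terms of $\Psi(z)$ with $\ell>i$. It therefore changes $\Psi(z)$ by at most $d^{-1}\sum_{\ell>i}2\pi2^{i-\ell}\le2\pi/d$. A Poisson variable $N$ with mean $\lambda$ satisfies the Poincar\'e inequality $\operatorname{Var}f(N)\le\lambda\,\E(f(N+1)-f(N))^2$. Applying it to each of the $2d$ independent variables, we get
\[
\operatorname{Var}(\Psi(U)\,|\,X_0)\le2d\lambda\,(2\pi/d)^2=8\pi^2\lambda/d .
\]
Hence $\Psi(X_t-X_0)=e^{-2c_\infty tX_0/L}+O_\P(d^{-1/2})$. Both $X_0/L$ and $L/X_0$ are tight, so
\[
\hat t_j:=-\frac L{2c_\infty X_0}\,\log\max\big\{\Psi(X_t-X_0),\,1/d\big\}
\]
satisfies $\hat t_j-t=O_\P(d_j^{-1/2})$. This proves Theorem~\ref{T:exceptional}. \qed

\begin{remark}
Exceptional scales do not occur for regular power laws. Suppose that $\mu_k\asymp k^{-1-\zeta}$ with $1<\zeta<2$. Splitting the jumps at size $w^{1/\zeta}$ gives $\E|Y_w|\le Cw^{1/\zeta}$. Fourier inversion, with $\sum_k\mu_k(1-\cos k\xi)\ge|\xi|^\zeta/C$ on $[-\pi,\pi]$, gives $\max_x\P(Y_w=x)\le Cw^{-1/\zeta}$. So $h(w)-\zeta^{-1}\log(1+w)$ is bounded. Also $R(x)=O(x^{1-\zeta})$, so $\Err_L$ is bounded. By~\eqref{eq:G}, $G_L$ is bounded, and Lemma~\ref{L:twotimes} with the quadratic time change gives $\sup_LD_L(s,t)<\infty$. The conclusion of~\cite{FLR20} therefore holds unchanged for these laws, although their variance is infinite.
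\end{remark}

\end{document}
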